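# Tight Bounds on the Gap Between Profile Redundancy and Distinguishability

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of a collection of distributions can be measured by its *redundancy*, the minimax KL divergence, or by the logarithm of the number of its members that can be distinguished with error probability $\epsilon$. For profiles of length-$n$ i.i.d. sequences over arbitrary alphabets, Acharya, Das, and Orlitsky showed that both measures are $n^{1/3}$ up to logarithmic factors. We determine the exact order of their difference. For every fixed $\epsilon<1/2$, the logarithm of the number of distinguishable distributions falls short of the redundancy by $\Theta(n^{1/6})$. For every fixed $\epsilon>1/2$, it exceeds the redundancy by $\Theta(n^{1/6})$. The upper bound follows from a comparison that holds for every collection of profile distributions: for fixed $\epsilon$, large $n$, and $n^{-1/4}\le\delta\le\log^{-3}n$, the two measures bound each other up to an additive $O(1/\delta)$ and a factor $1\pm\delta$ in the sequence length.

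## 1 Introduction

Universal compression and multiple hypothesis testing both ask how much a sample reveals about its source. The first answers with an average code length, the second with a number of hypotheses that can be told apart. We study how closely these answers agree when the symbol labels are discarded.

### 1.1 Redundancy and distinguishability

Logarithms are natural. The *redundancy* of a collection $\mathcal P$ of distributions is
$$\overline R(\mathcal P)=\inf_Q\sup_{P\in\mathcal P}D(P\|Q).$$
For $0<\epsilon<1$, a list $P_1,\dots,P_M$ is *$\epsilon$-distinguishable* if there are disjoint sets $A_j$ with $P_j(A_j)\ge1-\epsilon$. Let $M(\mathcal P,\epsilon)$ be the greatest length of such a list in $\mathcal P$. We allow repeated members. This changes $M$ by a factor of at most $1/(1-\epsilon)$, so our theorems also hold if repetitions are forbidden.

Fano's inequality gives
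$$(1-\epsilon)\log M(\mathcal P,\epsilon)\le\overline R(\mathcal P)+\log2.\tag{1}$$
There is no general converse, even for i.i.d. sequences. For $j\ge1$, let $P_j$ assign probability $1/n$ to symbol $j$ and the rest to symbol $0$. Their length-$n$ sequences have infinite redundancy. But for $n\ge2$ each source outputs only zeros with probability at least $1/4$, so $M=1$ when $\epsilon<1/4$.

### 1.2 Profiles

The *profile* $\varphi$ of a sequence records the positive multiplicities of its symbols, without their names. For example, *banana* has profile $\{1,2,3\}$. We write $\varphi_\mu$ for the number of symbols of multiplicity $\mu$, and $|\varphi|$ for the sequence length.

For a collection $\mathcal S$ of discrete distributions, let $\mathcal S_\Phi^n$ consist of the laws of the profile of $n$ independent samples. Let $\mathcal I$ be the collection of all discrete distributions, and put
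$$R_n=\overline R(\mathcal I_\Phi^n),\qquad M_n(\epsilon)=M(\mathcal I_\Phi^n,\epsilon).$$
The quantity $R_n$ is also the redundancy of *patterns* [13].

### 1.3 Previous results

Orlitsky, Santhanam, and Zhang [13] proved $R_n=O(\sqrt n)$, and lower bounds followed in [17, 7]. Acharya, Das, and Orlitsky [1] found the growth power. They constructed $e^{\Omega(n^{1/3})}$ distinguishable distributions and showed, in our units, that for large $n$
$$0.2\,n^{1/3}\le R_n\le O(n^{1/3}\log^2n).\tag{2}$$
They concluded that (1) is nearly an equality for profiles. The upper bound was reduced to $O(n^{1/3}\log^{4/3}n)$ in [2], and Tang [19] obtained the same order for worst-case redundancy. These bounds leave a polylogarithmic factor between $R_n$ and $\log M_n(\epsilon)$.

More is known in other settings. Distinguishable distributions in smooth parametric families are counted in [4]. For $k$ uses of a discrete memoryless channel with positive dispersion, and $\epsilon\ne1/2$, the corresponding gap has order $\sqrt k$ [18, 15]. Capacities of noisy permutation channels over fixed alphabets are studied in [11, 20]. These results do not cover profiles, whose alphabets are unbounded and whose laws are not products.

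### 1.4 New results

Theorems 12 and 18 give absolute constants $c,C>0$ such that, for every fixed $\epsilon\in(0,1/2)$ and all large $n$,
$$c(1-2\epsilon)\sqrt{\log\tfrac1\epsilon}\;n^{1/6}\ \le\ R_n-\log M_n(\epsilon)\ \le\ C\sqrt{\log\tfrac1\epsilon}\;n^{1/6}.\tag{3}$$
The same bounds hold for $\log M_n(1-\epsilon)-R_n$.

In particular, $\log M_n(\epsilon)/R_n\to1$ for every fixed $\epsilon\in(0,1)$. The result also shows how far (1) can be improved for profiles. Below error $1/2$, one can delete the factor $1-\epsilon$ and subtract a term of order $n^{1/6}$ from the right side, but no term of larger order. At $\epsilon=1/2$ we obtain only that the gap is $O(n^{1/6})$, and we do not determine the best constants in (3).

Theorem 11 compares the two measures for an arbitrary collection $\mathcal S_\Phi^n$, at slightly different lengths. By the example in Section 1.1, that comparison fails for labeled sequences.

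### 1.5 Outline

Section 2 collects tools. Section 3 proves the upper bound by trading fluctuations of information for additional samples. Section 4 proves the lower bound by perturbing an optimal distinguishable list, and locates the change of sign. Several lemmas are proved in the Appendix.

## 2 Preliminaries

Throughout, $h=n^{1/3}$, error levels are fixed, and $n$ is sufficiently large in terms of those levels only. The letters $c,C$ denote positive absolute constants.

### 2.1 Redundancy

A *prior* is a finitely supported distribution on $\mathcal P$. Draw $P$ from the prior and $X$ from $P$, and let $Q$ be the law of $X$. The *information density* is $F=\log(P(X)/Q(X))$. Its mean is the mutual information.

**Lemma 1** ([9, 16]; [1, Lemmas 4, 5, 7]).

(a) *Redundancy is the supremum of mutual information over priors. For finite $\mathcal P$, a maximizing prior exists and satisfies $D(P\|Q)\le\overline R(\mathcal P)$ for all $P\in\mathcal P$, with equality on its support.*

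(b) *Processing the observation cannot increase redundancy. Redundancy is subadditive over independent observations. The redundancy of a union of $T$ collections exceeds the largest of their redundancies by at most $\log T$.*

By (a), a collection of finite redundancy has a *level prior*: one on whose support $D(P\|Q)$ is constant and at least $\overline R(\mathcal P)-1$.

**Lemma 2** ([6, 16]). *Let $y$ be real.*

(a) *For every prior, $M(\mathcal P,\epsilon)\ge e^y\big(\epsilon-\Pr(F<y)\big)$.*

(b) *If $P$ is drawn uniformly from an $\epsilon$-distinguishable list of length $M$, then for every distribution $Q$,*
$$\Pr\Big(\log\frac{P(X)}{Q(X)}\le y\Big)\le\epsilon+e^y/M.$$

**Lemma 3.** *Fix a random map. Suppose every member of $\mathcal P$ is within total variation $1/n$ of the image of a member of $\mathcal P'$. Then $M(\mathcal P',\epsilon+2/n)\ge M(\mathcal P,\epsilon)/n$.*

*Proof.* Apply the map and then decode. For some value of the map's randomness, the average error is at most $\epsilon+1/n$. By Markov's inequality, at least a $1/n$ fraction of the list has error at most $\epsilon+2/n$. ∎

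### 2.2 Poisson sampling

Let $\Lambda=\{\lambda_a\}$ be a multiset of positive numbers with finite sum $|\Lambda|$. It generates a profile through independent multiplicities $\mu_a\sim\mathrm{poi}(\lambda_a)$. We identify $\Lambda$ with this profile law, and call $\sqrt{\lambda_a}$ the *root* of $\lambda_a$. The Chernoff bound gives
$$\Pr\big(|\sqrt{\mu_a}-\sqrt{\lambda_a}|\ge x\big)\le2e^{-x^2}.\tag{4}$$

Let $\mathcal L_W$ contain all multisets of sum at most $W$. For a collection $\mathcal C$, the notation $s\mathcal C$ means that all elements are multiplied by $s$. Thus $s\mathcal S$ describes $\mathrm{poi}(s)$ samples from $\mathcal S$. Thinning shows that $\overline R(s\mathcal C)$ is nondecreasing in $s$. By Lemma 1(b), we may bound a redundancy by splitting each multiset into parts and adding the redundancies of the parts.

**Lemma 4.** *Put $n^\pm=n\pm n^{2/3}$. For every $\mathcal S$, we have $\overline R(\mathcal S_\Phi^n)\le3\overline R(n\mathcal S)$ and*
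$$\overline R(n^-\mathcal S)-1\le\overline R(\mathcal S_\Phi^n)\le\overline R(n^+\mathcal S)+1,$$
$$\tfrac1nM(n^-\mathcal S,\epsilon-2/n)\le M(\mathcal S_\Phi^n,\epsilon)\le nM(n^+\mathcal S,\epsilon+2/n).$$

*Proof.* A profile can be subsampled to any shorter length without knowing the source. Poisson concentration and Lemma 3 give the last line.

For any prior, the mutual information at length $k$ is nondecreasing in $k$. It is at most $k$, since there are at most $e^k$ profiles. For $N\sim\mathrm{poi}(s)$, it follows that
$$\Pr(N\ge n)\,\overline R(\mathcal S_\Phi^n)\le\overline R(s\mathcal S)\le\overline R(\mathcal S_\Phi^n)+\mathbb E[N1_{N>n}].$$
Take $s=n$ and $s=n^\pm$. ∎

### 2.3 Redundancy of parts

The next three lemmas are proved in the Appendix.

**Lemma 5.** *The members of $\mathcal L_{3n}$ whose roots lie in a given interval of length $w$ have redundancy $O((w+1)\log^3n)$.*

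To avoid logarithmic losses we refine the binning of [1]. Define
$$\omega(y)=\min(y^2,y^4),\qquad\kappa(y)=-\log\big(1-e^{-\omega(y)}\big).$$
The function $\kappa$ is decreasing and integrable on $(0,\infty)$. Given $K\ge1$, put $\nu_j=K^2\omega(j/K)$ for $j\ge1$, and call $[\nu_j,\nu_{j+1})$ *cell $j$*.

**Lemma 6.** *Let $Z$ be a set of cells. The members of $\mathcal L_W$ whose elements are at least $1$ and lie in these cells have redundancy at most*
$$CW/K^2+2\sum_{j\in Z}\kappa(j/K).$$

**Lemma 7.** *For $0.9n\le W\le1.1n$,*
$$|\overline R(\mathcal L_W)-R_n|=O\big(|W-n|/h^2+\log^3n\big).$$
*For integer $W$, the same bound holds for $|R_W-R_n|$.*

## 3 Upper bound

Redundancy is a mean of the information density, whereas distinguishability is governed by its quantiles. We compare them by lowering the order of an exponential moment while increasing the sample size.

This follows the derivation of reverse hypercontractivity from a modified logarithmic Sobolev inequality [12]. Liu, van Handel, and Verdú [10] used reverse hypercontractivity to prove second-order converses. The step specific to profiles is Lemma 8, which says that one more sample rarely adds much information.

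### 3.1 Bound on large jumps

Fix a prior $\pi$ on $\mathcal L_{2n}$ and $0<\delta\le\log^{-3}n$. For $0\le t\le\delta$, draw $\Lambda\sim\pi$ and generate $\varphi$ from $e^t\Lambda=\{\lambda_a\}$. Write $\Lambda_t$ for the conditional law of $\varphi$, $Q_t$ for its marginal law, and $F_t=\log(\Lambda_t/Q_t)$. For $\mu\ge0$, define
$$S_\mu=\sum_a\lambda_a1_{\mu_a=\mu},\qquad r_\mu=\mathbb E[S_\mu\mid\Lambda,\varphi],\qquad\bar r_\mu=\mathbb E[S_\mu\mid\varphi].$$

Let $\varphi^\mu$ be obtained by raising one multiplicity $\mu$ to $\mu+1$. The identity $\lambda\,\mathrm{poi}(\lambda,\mu)=(\mu+1)\,\mathrm{poi}(\lambda,\mu+1)$ for Poisson probabilities gives
$$\Lambda_t(\varphi)\,r_\mu=(\mu+1)(\varphi_{\mu+1}+1)\,\Lambda_t(\varphi^\mu).$$
Averaging gives the same identity for $Q_t$ and $\bar r_\mu$. Hence, when $r_\mu>0$,
$$\ell_\mu:=F_t(\varphi^\mu)-F_t(\varphi)=\log(r_\mu/\bar r_\mu).$$
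Sums weighted by $r_\mu$ run over these $\mu$ only.

Since $\partial_t\log\Lambda_t(\varphi)=|\varphi|-e^t|\Lambda|$ and $\sum_\mu S_\mu=e^t|\Lambda|$,
$$\partial_tF_t=\sum_{\mu\ge0}(\bar r_\mu-r_\mu)\ge\sum_\mu r_\mu(e^{-\ell_\mu}-1).\tag{5}$$
Define
$$\mathcal E_t(\Lambda)=\mathbb E\Big[\sum_\mu r_\mu\ell_\mu^2\,1_{\ell_\mu>5}\ \Big|\ \Lambda\Big].$$

**Lemma 8.** *Uniformly in $\pi$ and $t$, $\ \mathbb E_\pi\mathcal E_t=O(\log^5n)$.*

The proof, in the Appendix, uses the Good–Turing estimator [8]. Call $\Lambda$ *regular* if
$$\int_0^\delta\mathcal E_t(\Lambda)\,dt\le\frac1{\delta\sqrt{\log n}}.$$
As $\delta^2\le\log^{-6}n$, Markov's inequality shows that $\Lambda$ is regular with $\pi$-probability $1-o(1)$.

### 3.2 Bounds on distinguishability

Fix $\Lambda$ in the support of $\pi$ and a real number $b$. Put
$$Y_t=\log(e^b+e^{F_t}),\qquad\Gamma(t,\theta)=\frac1\theta\log\mathbb E[e^{\theta Y_t}\mid\Lambda],$$
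with $\Gamma(t,0)=\mathbb E[Y_t\mid\Lambda]$. Both $Y_t$ and $\partial_tY_t$ are bounded, because $F_t\le\log(1/\pi(\Lambda))$ and $|\partial_tF_t|\le3n$. This justifies the differentiations below.

**Lemma 9.** *Let $\beta=\delta/7$, $\theta_0\in\{0,\beta\}$, $\theta_t=\theta_0-t/7$, and $\gamma(t)=\Gamma(t,\theta_t)$. Then*
$$\gamma'(t)\ge-w(t)\,\mathcal E_t(\Lambda),\qquad\text{where }w(t)=\sup_\varphi e^{\theta_t(Y_t(\varphi)-\gamma(t))}.$$
*In particular, if $\Lambda$ is regular, then $\gamma$ decreases by less than $1/\beta$ over any interval on which $w$ is bounded by a constant depending only on $\epsilon$.*

*Proof.* Let $g=e^{F_t}/(e^b+e^{F_t})$ and
$$\Delta_\mu=Y_t(\varphi^\mu)-Y_t(\varphi)=\log(1-g+ge^{\ell_\mu}).$$
Then $\Delta_\mu\le\max(\ell_\mu,0)$, and convexity gives $e^{-\Delta_\mu}-1\le g(e^{-\ell_\mu}-1)$. By (5),
$$\partial_tY_t\ge\sum_\mu r_\mu(e^{-\Delta_\mu}-1).$$

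All expectations in this proof are conditional on $\Lambda$. For bounded $f$, differentiating the Poisson law gives
$$\frac d{dt}\mathbb Ef(\varphi)=\mathbb E\sum_\mu r_\mu\big(f(\varphi^\mu)-f(\varphi)\big).$$
Write $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[e^{\theta(Y_t-\Gamma)}\,\cdot\,]$. The last two displays imply
$$\partial_t\Gamma\ge\tilde{\mathbb E}\sum_\mu r_\mu U(\Delta_\mu),\qquad U(x)=\int_0^x(e^{\theta y}-e^{-y})\,dy.$$

Wu's inequality [21] states that a positive function $f$ of independent $\mathrm{poi}(\lambda_a)$ variables satisfies
$$\mathrm{Ent}f:=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef\le\mathbb E\sum_a\lambda_a\Big(f_a\log\frac{f_a}f-f_a+f\Big),$$
where $f_a$ is $f$ with variable $a$ increased by one. For $f=e^{\theta Y_t}$ it yields
$$\partial_\theta\Gamma=\frac{\mathrm{Ent}f}{\theta^2\,\mathbb Ef}\le\tilde{\mathbb E}\sum_\mu r_\mu V(\Delta_\mu),\qquad V(x)=\int_0^xye^{\theta y}\,dy.$$

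For $|\theta|\le1/2$, we have $U\ge0$, and the ratio of the two integrands is
$$\frac y{1-e^{-(1+\theta)y}}\le2+\max(y,0).$$
Thus $V(x)\le7U(x)$ for $x\le5$. For $x>5$ we use $V(x)\le x^2\max(1,e^{\theta x})$. At $\theta=\theta_t$ this gives $\partial_\theta\Gamma\le7\partial_t\Gamma+w\mathcal E_t$. Finally, $\gamma'=\partial_t\Gamma-\frac17\partial_\theta\Gamma$. ∎

**Lemma 10.** *For every $\mathcal C\subseteq\mathcal L_{2n}$ and $0<\delta\le\log^{-3}n$,*
$$\overline R(e^{-\delta}\mathcal C)-\frac C\delta\log\frac2\epsilon\le\log M(\mathcal C,\epsilon)\le\overline R(e^\delta\mathcal C)+\frac C\delta\log\frac2{1-\epsilon}.$$

*Proof.* For the left inequality, take a level prior on $e^{-\delta}\mathcal C$, with common divergence $I$. Set
$$a=\log(3/\epsilon),\qquad b=I-(a+2)/\beta,\qquad\theta_0=0.$$
Then $\gamma(0)\ge I$. Whenever $\gamma(t)\le I$, the bounds $Y_t\ge b$ and $-\beta\le\theta_t\le0$ give $w(t)\le e^{a+2}$. For regular $\Lambda$, apply Lemma 9 after the last time at which $\gamma\ge I$. We obtain $\gamma(\delta)\ge I-1/\beta$. Markov's inequality for $e^{-\beta Y_\delta}$ gives
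$$\Pr(F_\delta\le b\mid\Lambda)\le e^{\beta(b+\log2-\gamma(\delta))}\le\epsilon/3.$$
Therefore $\Pr(F_\delta\le b)\le2\epsilon/3$, and Lemma 2(a) yields $\log M(\mathcal C,\epsilon)\ge b-a$.

For the right inequality, take an $\epsilon$-distinguishable list of length $M$ in $\mathcal C$. Let $\pi$ be the average of two priors on this list: the uniform prior, and one that maximizes mutual information at $t=\delta$. Every member then satisfies
$$F_t\le\log(2M),\qquad\mathbb E[F_\delta\mid\Lambda]\le\overline R(e^\delta\mathcal C)+\log2.$$

Put $\eta=1-\epsilon$. By Lemma 2(b), the event $F_0>\log(\eta M/2)$ has average probability at least $\eta/2$ over the list. It therefore has probability at least $\eta/4$ for at least an $\eta/4$ fraction of the members. Choose a regular one.

Set $b=0$, $\theta_0=\beta$, and $a=\log(6/\eta)$. Then $Y_t\le\log(3M)$ and
$$\gamma(0)\ge\log(\eta M/2)-\tfrac1\beta\log(4/\eta)\ge\log(3M)-2a/\beta.$$
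As long as $\gamma\ge\log(3M)-(2a+1)/\beta$, we have $w\le e^{2a+1}$. By Lemma 9, $\gamma$ never falls to this level. On the other hand, $\mathbb E[e^{-F_\delta}\mid\Lambda]\le1$, so Jensen's inequality gives
$$\gamma(\delta)=\mathbb E\big[F_\delta+\log(1+e^{-F_\delta})\mid\Lambda\big]\le\overline R(e^\delta\mathcal C)+2\log2.$$
Comparing the two bounds on $\gamma(\delta)$ completes the proof. ∎

**Theorem 11.** *Fix $\epsilon\in(0,1)$. For $n\ge n_0(\epsilon)$, every nonempty collection $\mathcal S$ of discrete distributions, and $n^{-1/4}\le\delta\le\log^{-3}n$,*
$$\overline R\big(\mathcal S_\Phi^{\lfloor(1-\delta)n\rfloor}\big)-\frac C\delta\log\frac2\epsilon\ \le\ \log M(\mathcal S_\Phi^n,\epsilon)\ \le\ \overline R\big(\mathcal S_\Phi^{\lceil(1+\delta)n\rceil}\big)+\frac C\delta\log\frac2{1-\epsilon}.$$

*Proof.* Apply Lemma 10, with $\delta/2$, to $n^-\mathcal S$ at error $\epsilon/2$ and to $n^+\mathcal S$ at error $(1+\epsilon)/2$. Convert both sides using Lemma 4. The changes of length are $O(n^{2/3})=o(\delta n)$, and the additive losses are $O(\log n)=O(1/\delta)$. ∎

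Take $\mathcal S=\mathcal I$ and $\delta=n^{-1/6}\sqrt{\log(2/\epsilon)}$. Lemma 7 gives the upper bound in (3).

**Theorem 12.** *For fixed $\epsilon\in(0,1/2]$ and large $n$,*
$$R_n-C\sqrt{\log\tfrac1\epsilon}\,n^{1/6}\le\log M_n(\epsilon)\le\log M_n(1-\epsilon)\le R_n+C\sqrt{\log\tfrac1\epsilon}\,n^{1/6}.$$

## 4 Lower bound

We first show that relaxing the error level increases $\log M_n$ by order $n^{1/6}$. We then show that $\log M_n$ passes $R_n$ at error $1/2$.

### 4.1 Enlarging a distinguishable list

Call a distribution *$\rho$-rich* if it has at least $\rho h$ symbols whose values $\sqrt{np}$ lie in $[\rho h,h/\rho]$ and are pairwise at least $20$ apart. The following is proved in the Appendix.

**Lemma 13.** *For some absolute $\rho\in(0,1)$, the distributions that are not $\rho$-rich have length-$n$ profile redundancy at most $0.04h$.*

We replace each rich distribution by many perturbations whose average is close to the original. The paired perturbations are those of Paninski [14]. Square-root gains from perturbing codewords also occur in covert communication [3].

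Let
$$J(x,y)=(y-x)\log\frac{y(1-x)}{x(1-y)}$$
be the sum of the two KL divergences between Bernoulli laws with parameters $x$ and $y$.

**Lemma 14.** *For fixed $0<\epsilon<\epsilon'<1$ with $\epsilon\le3/4$,*
$$\log M_n(\epsilon')\ge\log M_n(\epsilon)+c\sqrt{J(\epsilon,\epsilon')\,h}.$$

*Proof.* Write $J=J(\epsilon,\epsilon')$ and take a longest $\epsilon$-distinguishable list. By (2) and Theorem 12 it has at least $e^{0.19h}$ members. By (1) and Lemma 13, at most $e^{0.17h}$ are not rich. Discard those.

*The perturbations.* Fix a remaining member $P$. Let $d=\lfloor\rho h/2\rfloor$, and choose $2d$ of its separated symbols, with $\lambda_i=np_i$. Define $v>0$ by
$$v^4=J\rho^4h^3/20.$$
For $\xi\in\{\pm1\}^d$, put $\xi_{d+i}=-\xi_i$, and let $P_\xi$ replace $p_i$ by $p_i+\xi_iv/n$ for $i\le2d$. Since $v=o(h)$, this is a distribution. Let $\bar P$ be the average of the sequence laws $P_\xi^n$. For $i\le d$, set
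$$\tau_i=v^2(1/\lambda_i+1/\lambda_{d+i})\le2v^2/(\rho h)^2=o(1).$$

*The old decoder still works.* For independent uniform $\xi,\xi'$, the second moment of $\bar P/P^n$ under $P^n$ is
$$\mathbb E\Big(1+\frac1n\sum_{i\le d}\xi_i\xi_i'\tau_i\Big)^n\le\prod_i\cosh\tau_i.$$
Hence $D(\bar P\|P^n)\le\sum_i\tau_i^2/2$.

For the reverse divergence, write $\bar P/P^n=\prod_{i\le d}L_i$, where
$$L_i=\frac12\sum_\pm(1\pm v/\lambda_i)^{\mu_i}(1\mp v/\lambda_{d+i})^{\mu_{d+i}}.$$
Under $P^n$, we have $\mathbb EL_i=1$ and $\mathbb E(L_i-1)^2\le\cosh\tau_i-1\le\tau_i^2$. The arithmetic–geometric mean inequality gives
$$L_i\ge(1-v^2/\lambda_i^2)^{\mu_i/2}(1-v^2/\lambda_{d+i}^2)^{\mu_{d+i}/2}.$$
Thus $L_i\ge e^{-n}$ always. Also $L_i\ge1/2$ unless one of the two multiplicities exceeds twice its mean, an event of probability $e^{-\Omega(h^2)}$. Since $x-1-\log x\le(x-1)^2$ for $x\ge1/2$, we get $D(P^n\|\bar P)\le\sum_i\tau_i^2+o(1)$. Altogether,
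$$D(\bar P\|P^n)+D(P^n\|\bar P)\le\frac{8v^4}{\rho^4h^3}+o(1)\le J/2.$$

Define $\epsilon_1\in(\epsilon,\epsilon')$ by $J(\epsilon,\epsilon_1)=J/2$, and fix $\epsilon_2\in(\epsilon_1,\epsilon')$. By data processing, the old decoder fails to output $P$ with probability at most $\epsilon_1$ under $\bar P$. So at least a $1-\epsilon_1/\epsilon_2$ fraction of the words $\xi$ have failure probability at most $\epsilon_2$.

A Hamming ball of radius $d/4$ contains at most an $e^{-d/8}$ fraction of all words. Greedy selection therefore finds $e^{\Omega(h)}$ of these good words at mutual distance at least $d/4$.

*The profile identifies the perturbation.* Consider two selected words, and put $\zeta=(\xi-\xi')/2$. Define
$$f(\mu)=\sum_{i\le2d}\zeta_i\,\mathrm{sign}(\mu-\lambda_i)\,1_{|\sqrt\mu-\sqrt{\lambda_i}|<10}.$$
The windows are disjoint, so $|f|\le1$. Since $f(0)=0$, the statistic $\sum_af(\mu_a)$ depends only on the profile. We analyze it first under $\mathrm{poi}(n)$ sampling.

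Outside window $i$, we have $|\mu-\lambda_i|\ge10\sqrt{\lambda_i}$. Hence, if $\zeta_i\ne0$ and $|\lambda-\lambda_i|\le v$, then for all $\mu$
$$\zeta_if(\mu)(\mu-\lambda)\ge|\mu-\lambda_i|-\frac{(\mu-\lambda_i)^2}{5\sqrt{\lambda_i}}-v.$$
For $\mu\sim\mathrm{poi}(\lambda)$, it follows that
$$\zeta_i\frac d{d\lambda}\mathbb Ef(\mu)=\frac{\mathbb E[\zeta_if(\mu)(\mu-\lambda)]}\lambda\ge\frac{\sqrt{2/\pi}-1/5-o(1)}{\sqrt{\lambda_i}}\ge\frac\rho{2h}.$$
Integrating and summing over $i$, the means of the statistic under the two words differ by at least $dv\rho/(2h)\ge cv$.

At most $4h/\rho^2$ symbols have root at least $\rho h/2$. The others reach a window with total probability $e^{-\Omega(h^2)}$, by $\Pr(\mathrm{poi}(\lambda)\ge k)\le\lambda^k/k!$. Hoeffding's inequality now gives a threshold test with error at most $2e^{-cv^2/h}$. Conditioning on length $n$ multiplies this by $O(\sqrt n)$. The error is therefore at most $e^{-2c_1\sqrt{Jh}}$, for an absolute $c_1>0$.

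Keep $\lfloor e^{c_1\sqrt{Jh}}\rfloor$ selected words for each $P$. Decode $P$ with the old decoder, and then choose the word that wins all its pairwise tests. The error is at most $\epsilon_2+o(1)\le\epsilon'$. ∎

### 4.2 The sign of the gap

We split a multiset into one light part and many heavy parts. Lemma 10 controls the light part, and the heavy parts contribute an asymptotically symmetric fluctuation. The required moment bound is proved in the Appendix.

**Lemma 15.** *For a prior on members of $\mathcal L_{2n}$ having at most $m$ elements,*
$$\mathbb E\big(F-\mathbb E[F\mid\Lambda]\big)^4=O(m^2\log^4n).$$

Set $m=\lceil n^{0.25}\rceil$ and $B=\lceil2n^{0.15}\rceil$. A *frame* consists of integers
$$u_0=0,\qquad\lceil n^{0.3}\rceil=u_1\le u_2\le\dots\le u_{B+1}\le n,$$
and nonnegative integers $W_0,\dots,W_B$. Its *weight* $\sum_jW_j$ must be at most $2n$. There are $e^{O(B\log n)}$ frames.

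Given a frame, let $\mathcal C_j$ contain the multisets of sum at most $W_j$ with roots in $[u_j,u_{j+1}+1]$. For $j\ge1$ we also require at most $m$ elements. Let $\mathcal C_j'\subseteq\mathcal C_j$ contain those with roots in $[u_j+\log n,\ u_{j+1}-\log n]$.

If $W\le n^+$, a member of $\mathcal L_W$ has at most $Bm$ elements with root at least $u_1$. Sort these, and cut them into consecutive groups of at most $m$. This expresses the member as the union of a tuple in $\prod_j\mathcal C_j$, for a frame of weight at most $W+B+1$.

Conversely, consider a tuple in $\prod_j\mathcal C_j'$. By (4), with probability $1-e^{-\Omega(\log^2n)}$, every multiplicity from part $j$ has square root in $(u_j+1,u_{j+1}-1)$. On this event the combined profile determines the profiles of the parts and contains no singletons.

**Lemma 16.** *The following hold up to additive errors $O(n^{0.16})$, uniformly over frames.*

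(a) *Every frame of weight at most $n^++B+1$ has $\sum_j\overline R(\mathcal C_j)\le R_n$.*

(b) *Some frame of weight at most $n^-$ has $\sum_j\overline R(\mathcal C_j')\ge R_n$.*

(c) *For $\mathcal C\in\{\mathcal C_0,\mathcal C_0'\}$ and fixed $\epsilon\in(0,1)$, $\ \log M(\mathcal C,\epsilon)=\overline R(\mathcal C)$.*

*Proof.* Lemma 5 gives $\overline R(\mathcal C_j)\le\overline R(\mathcal C_j')+O(\log^4n)$. The primed and unprimed sums therefore differ by $O(n^{0.16})$.

For (a), use independent level priors on the $\mathcal C_j'$. The combined profile has at most $(B+1)^{2n}$ splittings into parts. By Fano's inequality and the preceding paragraph, combining the profiles loses only $o(1)$ mutual information. Now apply Lemmas 1(a) and 7.

For (b), cover $\mathcal L_{n^--B-1}$ by frames and apply Lemmas 1(b) and 7.

For (c), let $\delta=n^{-0.15}$, and let $z$ be the largest root allowed in $\mathcal C$. Divide $[0,2z]$ into $\lfloor1/(2\delta)\rfloor$ equal intervals. From a member of $e^\delta\mathcal C$, remove the elements whose roots lie in the interval carrying the largest sum, and those whose roots exceed $e^{-\delta/2}z$. At least a $2\delta$ fraction of the sum is removed, so the remainder lies in $e^{-\delta}\mathcal C$. By Lemmas 1(b) and 5,
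$$\overline R(e^\delta\mathcal C)\le\overline R(e^{-\delta}\mathcal C)+O(n^{0.15}\log^3n).$$
Since $\overline R(\mathcal C)$ lies between these two redundancies, Lemma 10 proves (c). ∎

**Lemma 17.** *For fixed $\epsilon<1/2$, $\ \log M_n(\epsilon)\le R_n+o(\sqrt h)$. For fixed $\epsilon>1/2$, $\ \log M_n(\epsilon)\ge R_n-o(\sqrt h)$.*

*Proof.* Fix $0<\eta<|\epsilon-1/2|/5$. If $X_1,\dots,X_B$ are independent and centered, and $\sum_j\mathbb EX_j^4\le n^{0.66}=o(h^2)$, then for either sign
$$\Pr\Big(\pm\sum_jX_j\le\eta\sqrt h\Big)\ge\tfrac12-o(1).\tag{6}$$
Indeed, Chebyshev's inequality applies when the total variance is at most $\eta^2h/2$. Otherwise Lyapunov's central limit theorem applies.

Below, $F^{(j)}$ is the information density of part $j$, and $X_j=F^{(j)}-\mathbb E[F^{(j)}\mid\Lambda_j]$ for $j\ge1$. Given the tuple $(\Lambda_j)$, these variables are independent. Since $Bm^2=O(n^{0.65})$, Lemma 15 and Markov's inequality give the fourth-moment condition for all but an $o(1)$ fraction of tuples. This remains true if each $\Lambda_j$ is drawn from a law bounded by twice the prior defining $F^{(j)}$.

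*Suppose $\epsilon<1/2$.* Apply Lemma 4 and keep the most common frame. We get a list of
$$M\ge M_n(\epsilon)\,e^{-O(n^{0.16})}$$
tuples in $\prod_j\mathcal C_j$, for a frame as in Lemma 16(a). The list is $(\epsilon+\eta)$-distinguishable from the profiles of the parts. Draw a tuple uniformly from it.

For part $0$, use its marginal law as the prior. Lemma 2(a), at error $1-\eta$, shows that
$$F^{(0)}\le\log M(\mathcal C_0,1-\eta)+\log(1/\eta)$$
with probability at least $1-2\eta$. For $j\ge1$, use the average of the marginal law and a maximizing prior on its support. Then
$$\mathbb E[F^{(j)}\mid\Lambda_j]\le\overline R(\mathcal C_j)+\log2.$$

Put $y=R_n+2\eta\sqrt h$. By (6) and Lemma 16(a,c), $\sum_jF^{(j)}\le y$ with probability at least $1/2-3\eta$. Apply Lemma 2(b), with $Q$ the product of the mixtures of the parts. It gives $e^y/M\ge\eta$. Hence $\log M_n(\epsilon)\le R_n+3\eta\sqrt h$.

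*Suppose $\epsilon>1/2$.* Take the frame of Lemma 16(b). Draw part $0$ uniformly from a longest $\eta$-distinguishable list in $\mathcal C_0'$. By Lemma 2(b),
$$F^{(0)}>\log\big(\eta M(\mathcal C_0',\eta)\big)$$
with probability at least $1-2\eta$. Draw the other parts independently from level priors on the $\mathcal C_j'$.

Put $y=R_n-2\eta\sqrt h$. By (6) and Lemma 16(b,c), the information density $\sum_jF^{(j)}$ is below $y$ with probability at most $1/2+3\eta$. Lemma 2(a) gives at least $\eta e^y$ tuples that are $(1/2+4\eta)$-distinguishable.

Turn each tuple into a distribution by dividing its elements by $n^-$. Spread the remaining probability so thinly that the added symbols all appear at most once, except with probability $n^{-2}$. Given a length-$n$ profile, subsample to length $\mathrm{poi}(n^-)$, delete the singletons, and split the rest according to the frame. This reproduces the profiles of the parts within total variation $1/n$. By Lemma 3, $\log M_n(\epsilon)\ge R_n-3\eta\sqrt h$.

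In both cases $\eta$ can be arbitrarily small. ∎

**Theorem 18.** *For fixed $\epsilon\in(0,1/2)$ and large $n$, both $R_n-\log M_n(\epsilon)$ and $\log M_n(1-\epsilon)-R_n$ are at least*
$$c(1-2\epsilon)\sqrt{\log\tfrac1\epsilon}\;n^{1/6}.$$

*Proof.* Let $\epsilon'=\epsilon/2+1/4$. Concavity of the logarithm gives
$$J(1-\epsilon',1-\epsilon)=J(\epsilon,\epsilon')\ge\frac{1-2\epsilon}4\log\Big(1+\frac{1-2\epsilon}{4\epsilon}\Big)\ge\frac{(1-2\epsilon)^2}{16}\log\frac1\epsilon.$$
Apply Lemma 14 to the pairs $(\epsilon,\epsilon')$ and $(1-\epsilon',1-\epsilon)$. Then apply Lemma 17 at $\epsilon'<1/2$ and at $1-\epsilon'>1/2$. ∎

## Appendix

A nonnegative integer variable of mean $x$ has entropy at most that of the geometric law:
$$\log(1+x)+x\log(1+1/x)\le\min\{1+\log(1+x),\ 2\sqrt x\}.\tag{7}$$

**Proof of Lemma 5.** By Lemma 1, it suffices to bound the mutual information by $O(\log^3n)$ when the roots lie in $[u,u+1]$, with $u\ge0$ an integer.

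For $u=0$, we have $\mathbb E\varphi_\mu\le3n/\mu!$. Summing (7) over $\mu$ gives $H(\varphi)=O(\log^2n)$.

For $u\ge1$, there are at most $3n$ elements. Put $\sigma=\log n$. For each element $\lambda$ with multiplicity $\mu$, independently draw an integer $Z$ with probability proportional to
$$\exp\Big(-\tfrac12\big(Z/\sigma-u\log\lambda-\mu/u\big)^2\Big).$$
By Poisson summation, the normalizing sum is $\sigma\sqrt{2\pi}\,(1+O(n^{-2}))$, uniformly in $\lambda$ and $\mu$.

In the joint law of $(\mu,Z)$, the cross term $e^{-\mu\log\lambda}$ cancels the Poisson factor $\lambda^\mu$. The law of $\mu$ given $Z$ is therefore within a factor $1+O(n^{-2})$ of one that does not depend on $\lambda$. If $\mathcal Z$ is the multiset of these integers, it follows that $I(\Lambda;\varphi\mid\mathcal Z)=o(1)$. Thus
$$I(\Lambda;\varphi)\le H(\mathcal Z)+o(1).$$

Let $z_0=\sigma(u\log u^2+u)$. We have
$$0\le u\log(\lambda/u^2)\le2,\qquad0\le\lambda/u-u\le3,\qquad\mathbb Ee^{\pm(\mu-\lambda)/u}\le e^4.$$
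Hence $\mathbb Ee^{|Z-z_0|/\sigma}=O(1)$. The expected number of occurrences of $z$ in $\mathcal Z$ is then $O(ne^{-|z-z_0|/\sigma})$. Summing (7) over $z$ gives $H(\mathcal Z)=O(\sigma\log^2n)$. ∎

**Proof of Lemma 6.** Let $\lambda\ge1$ lie in cell $j$. Round it randomly to $\tilde\lambda\in\{\nu_j,\nu_{j+1}\}$ so that $\mathbb E\log\tilde\lambda=\log\lambda$. Put $s=\min(1,j/K)$ and $x=(\tilde\lambda-\lambda)/\sqrt\lambda$. Since $\nu_j=j^2s^2$ and $\nu_{j+1}/\nu_j\le1+15/j$, Taylor expansion gives
$$|x|=O(s),\qquad0\le\mathbb E\tilde\lambda-\lambda=O(s^2),\qquad\mathbb Ex=O(s^2).$$

Let $L(\mu)=\mathbb E\,\mathrm{poi}(\tilde\lambda,\mu)/\mathrm{poi}(\lambda,\mu)$. Jensen's inequality gives $L\ge e^{\lambda-\mathbb E\tilde\lambda}\ge c$. Let $x'$ be an independent copy of $x$. Summing the Poisson series, as in [1, Lemma 3], gives
$$\mathbb E_{\mu\sim\mathrm{poi}(\lambda)}L^2=\mathbb Ee^{xx'}=1+O(s^4).$$
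The divergence of $\mathrm{poi}(\lambda)$ from the rounded mixture is therefore
$$\mathbb E[L-1-\log L]\le\mathbb E\frac{(L-1)^2}L=O(s^4)=O(\lambda/K^2).$$
Round all elements independently. By additivity and data processing, the resulting mixture of profile laws is at divergence $O(W/K^2)$ from $\Lambda$.

Now form a random multiset from the endpoints $\nu_j$ of the cells in $Z$, giving them independent geometric counts with ratios $e^{-\nu_j/K^2}$. Let $Q$ be its profile law. Every rounding has sum at most $16W$, so it is chosen with probability at least
$$\exp\Big(-16W/K^2-2\sum_{j\in Z}\kappa(j/K)\Big).$$
Thus $Q$ dominates this multiple of every mixture of roundings, which proves the bound. ∎

**Proof of Lemma 7.** Lemma 4 gives $R_n\le\overline R(\mathcal L_{n^+})+1$.

For the other direction, add at most one element to each member of $\mathcal L_{n^-}$ to make its sum $n^-$. The enlarged profile and the added multiplicity determine the original profile. That multiplicity has entropy $O(\log n)$ by (7). Lemmas 1(a) and 4 now give
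$$\overline R(\mathcal L_{n^-})\le R_n+O(\log n).$$
It remains to show that, for $W\le2n$ and $1/n\le\delta\le1/4$,
$$\overline R(\mathcal L_W)\le\overline R(\mathcal L_{(1-\delta)W})+O(\delta h+\log^3n).\tag{8}$$

Use $K=h$. The weights $\kappa(j/h)$ sum to $O(h)$, and each is $O(\log n)$. We can therefore partition the cells into at most $1/(2\delta)+1$ groups, each of weight $O(\delta h+\log n)$. Treat elements below $1$ as one additional group. There are at most $1/\delta$ groups, so one carries at least $\delta|\Lambda|$ of the sum of a given $\Lambda\in\mathcal L_W$.

If it is the additional group, remove it and use Lemma 5. Otherwise remove its elements one at a time until their sum reaches $\delta|\Lambda|$. The last removed element costs $O(\log n)$, by (7). The others have sum at most $\delta W$ and cost $O(\delta h+\log n)$, by Lemma 6.

The remainder lies in $\mathcal L_{(1-\delta)W}$, and specifying the group costs at most $\log n$. This proves (8), and hence the first assertion. The second follows by also applying the first at length $W$. ∎

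**Proof of Lemma 8.** Here $\sum_a\lambda_a\le3n$. Let $L=\lceil100\log n\rceil$. With probability $1-O(n^{-2})$, both of the following hold:

- Every symbol with $\lambda_a\ge L/4$ has $\lambda_a/2\le\mu_a\le2\lambda_a$.
- Every other symbol has $\mu_a<L$.

Indeed, the respective failure probabilities for one symbol are at most $2e^{-\lambda_a/8}$ and $\lambda_a^L/L!\le\lambda_a(e/4)^L$.

For $\mu<L$, put $G_\mu=(\mu+1)\varphi_{\mu+1}$. On the event above, only symbols with $\lambda_a\le2L$ contribute to $S_\mu$ and $G_\mu$. Restricted to those symbols, and given $\Lambda$, each is a sum of independent variables in $[0,2L]$, and the two sums have the same mean $m_\mu$. By the Chernoff bound, each lies in
$$[m_\mu/2-L^2,\ 2m_\mu+L^2]$$
except with probability $2e^{-L/2}$.

Define the following functions of the profile, where $x_+=\max(x,0)$:
$$T_\mu=(G_\mu/4-2L^2)_+\quad(\mu<L),\qquad T_\mu=\mu\varphi_\mu/2\quad(\mu\ge L).$$
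We have obtained an event $\mathcal G$, of probability at least $1-1/n$, on which
$$T_\mu\le S_\mu\ \text{ for all }\mu,\qquad\sum_\mu(S_\mu-16T_\mu)_+\le37L^3.$$

Outside a set of profiles of probability at most $2/n$, we have $\Pr(\mathcal G\mid\varphi)\ge1/2$, and hence $\bar r_\mu\ge T_\mu/2$. For these profiles, $\ell_\mu>5$ implies $r_\mu\ge32T_\mu$, so $r_\mu\le2(r_\mu-16T_\mu)_+$. Conditional Jensen's inequality and $\sum_\mu S_\mu\le3n$ give
$$\mathbb E\sum_\mu r_\mu1_{\ell_\mu>5}\le6+2\,\mathbb E\sum_\mu(S_\mu-16T_\mu)_+=O(\log^3n).$$
Thus jumps with $5<\ell_\mu\le3\log n$ contribute $O(\log^5n)$ to $\mathbb E_\pi\mathcal E_t$.

Finally, $\ell_\mu>x$ implies $\bar r_\mu<3ne^{-x}$, and at most $|\varphi|+1$ of the $\bar r_\mu$ are nonzero. Conditioning on $\varphi$ gives
$$\mathbb E\sum_\mu r_\mu1_{\ell_\mu>x}\le\mathbb E\sum_\mu\bar r_\mu1_{\bar r_\mu<3ne^{-x}}\le3n(3n+1)e^{-x}.$$
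Integrating this tail shows that jumps above $3\log n$ contribute $o(1)$. ∎

**Proof of Lemma 13.** By Lemma 4, it suffices to bound the redundancy of the multisets $\{np\}$ by $0.01h$. Elements below $1$ cost $O(\log^3n)$, by Lemma 5.

Suppose the distribution is not rich, and consider a maximal $20$-separated set of its roots in $[\rho h,h/\rho]$. It shows that every root in this range lies within $21$ of one of fewer than $\rho h$ integers in $[0,h/\rho]$. Specifying these integers costs at most $\rho h\log(2e/\rho^2)$.

Use $K=\alpha h$, where $\alpha\ge1$. Roots below $\rho h$ lie in cells $j\le\sqrt\rho K$. Later cells have width at least $\sqrt\rho$ on the root scale, so at most $44\sqrt\rho h$ of them meet the specified neighborhoods. Roots above $h/\rho$ lie in cells $j\ge h/\rho-1$.

By Lemma 6 and monotonicity of $\kappa$, the redundancy divided by $h$ is at most
$$\frac C{\alpha^2}+2\alpha\int_0^{45\sqrt\rho}\kappa+2\alpha\int_{1/(2\alpha\rho)}^\infty\kappa+\rho\log\frac{2e}{\rho^2}+o(1).$$
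Choose $\alpha$ large and then $\rho$ small. ∎

**Proof of Lemma 15.** Order each multiset and pad it with zeros to length $m$. Let $\varphi_{-a}$ be the profile without element $a$, and let $F_{-a}$ be the information density of $(\Lambda,\varphi_{-a})$. The pairs $(\varphi,\mu_a)$ and $(\varphi_{-a},\mu_a)$ determine each other. Hence
$$F-F_{-a}=\log\frac{\Pr(\mu_a\mid\varphi_{-a},\Lambda)\,\Pr(\mu_a\mid\varphi)}{\Pr(\mu_a\mid\varphi,\Lambda)\,\Pr(\mu_a\mid\varphi_{-a})}.$$

For any conditioning variable $V$, summing over the values of $\mu_a$ gives
$$\Pr\Big[\Pr(\mu_a\mid V)\le e^{-x}(\mu_a+1)^{-2}\Big]\le2e^{-x}.$$
Since $\mathbb E\mu_a\le2n$, each of the four conditional log-probabilities has $L^4$ norm $O(\log n)$.

Reveal $\Lambda$, and then $\mu_1,\dots,\mu_m$. Given $\Lambda$, the multiplicities are independent, and $F_{-a}$ does not involve $\mu_a$. The $a$-th martingale difference $D_a$ of $F$ is therefore also that of $F-F_{-a}$. Hence $\|D_a\|_4=O(\log n)$. Burkholder's inequality [5], in the form
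$$\Big\|\sum_aD_a\Big\|_4^2\le C\sum_a\|D_a\|_4^2,$$
completes the proof. ∎
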